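# Server Placement for Edge Computing: A Corrected Robust Guarantee with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Robust Server Placement (RSP) problem, up to $S$ edge servers are placed under a budget so as to maximize the workload that can be served after any $k$ of them fail. The main theorem of Qu *et al.* asserts that a two-phase greedy algorithm has approximation ratio $\frac{1}{1+p}\max\{1-\kappa_g,\frac1{S-k},\frac1{1+k}\}$, where $p$ depends on the deployment costs and $\kappa_g$ is the curvature of the objective. We show that this theorem is false as stated: the algorithm can have ratio zero, and the objective need not be submodular. We then prove that a modified algorithm achieves exactly the asserted ratio on every RSP instance, in polynomial time. The proof consists of four short lemmas and uses no submodularity, no independence systems, and no external theorem. For instances whose objective is submodular, we also recover the second ratio of Qu *et al.*, in which $\frac{1-\mathrm e^{-2}}{2}$ replaces $\frac1{1+p}$, using another algorithm and a published subroutine.

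**Index Terms**—Edge computing, server placement, robust optimization, greedy algorithms.

## 1 Introduction

Edge servers process the tasks of mobile users close to the access points (APs) where those tasks arrive. Since a server, or the link to it, may fail, a placement should be judged by the workload that it can still serve after failures.

Qu *et al.* [1], extending [2], formulated this requirement as the Robust Server Placement (RSP) problem. Their algorithm, called Robust, first selects $k$ servers of largest individual value as a "bait" for the adversary and then completes the placement greedily. Their main result [1, Theorem 2] assigns it the approximation ratio $\mu/(1+p)$, where

$$p=1+\Big\lceil\frac{\max c_{js}}{\min c_{js}}\Big\rceil,\qquad \mu=\max\Big\{1-\kappa_g,\ \frac1{S-k},\ \frac1{1+k}\Big\}.\tag{1}$$

Here $S$ is the number of servers, the $c_{js}$ are the deployment costs, and $\kappa_g$ is the curvature of the served workload $g$. Their argument passes through submodularity of $g$, a $p$-independence system and its contraction, and the greedy theorem of Fisher, Nemhauser and Wolsey [3].

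There are two obstacles to proving this result. First, the bait can use up the budget, so the statement about Robust is false and the algorithm has to change. Second, $g$ need not be submodular, so the greedy theorem does not apply.

In this work, we keep the problem and the ratio and modify both phases. Given a threshold $\theta$, the bait consists of the $k$ *cheapest* servers that can each serve $\theta$ units of workload. The greedy phase gives each further server at most $\theta$ units and never revises an assignment. The analysis then concerns one explicit allocation, instead of the marginal values of a linear program.

The contributions are as follows.

- We give counterexamples to the approximation theorems of [1] and to its submodularity lemma (Propositions 1 and 2).
- We prove the ratio $\mu/(1+p)$ for the modified algorithm, on every RSP instance and for every $0\le k\le S-1$ (Theorem 1). The proof is self-contained. The algorithm takes $O(NS(N+S)^2)$ arithmetic operations for $N$ APs and needs no linear programming solver (Theorem 2).
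- When $g$ is submodular, we obtain the ratio $\frac{1-\mathrm e^{-2}}2\mu$ of [1, Theorem 4] by a different algorithm (Theorem 3). We do not obtain this second ratio for general $g$, and we do not repair the variant with at most one server per AP [1, Section 7].

Section 2 discusses related works. Sections 3 and 4 present the model, its formulation, and the counterexamples. Section 5 proves the main theorem, Section 6 treats the second ratio, and Section 7 concludes.

## 2 Related Works

**Robust Submodular Maximization:** Orlin *et al.* [4] turn an $\alpha$-approximation over an independence system into an $\alpha/(k+1)$-approximation under $k$ deletions, by an enumeration that is exponential in $k$. They also observe that committing to the best single element can be arbitrarily bad in such a system. Proposition 1 realizes this phenomenon within RSP. The bait-and-greedy scheme and factors of the form $\mu$ are due to Tzoumas *et al.*, for cardinality constraints [5] and for matroids [6]. These are the closest valid results to Theorem 1, and Lemma 2 below adapts their idea that surviving bait compensates for deleted elements. Avdiukhin *et al.* [7] handle knapsack constraints in a different model, where the solution is extracted from a larger summary after the deletions.

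**Greedy Placement with Workload Allocation:** Greedy placement against an incrementally built schedule appears in the service placement work of He *et al.* [8] and Farhadi *et al.* [9]. Sallam *et al.* [10] analyze node-by-node allocation through residual demands. Lemma 3 is an argument of this kind for servers that share a downlink.

**Thresholds and Charging:** Enumerating a threshold to deal with the $k$ largest terms of a sum is familiar from Bertsimas and Sim [11]. Charging a block of optimal elements to each greedy step, as in Lemma 4, is the classical method for independence systems [3].

In short, the individual techniques have precedents. What we add is a combination in which the cost of the bait can be charged to the optimal solution. We know of no earlier valid proof of the ratio $\mu/(1+p)$ for RSP.

## 3 Model and Problem Statement

### 3.1 System Model

We use the model of [1]. There are $N$ APs and $S$ servers. Server $s$ has capacity $d_s$ and costs $c_{js}>0$ at AP $j$, and the budget is $C_0$. AP $i$ has workload $w_i$, whose transmission requires bandwidth $b_i$. Its uplink and downlink bandwidths are $B_i^{up}$ and $B_i^{down}$. It may offload to AP $j$ if and only if $q_{ij}=1$, where $q_{ij}\in\{0,1\}$. All data are nonnegative rationals.

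An *element* $e=(j,s)$ places server $s$ at AP $j$, and $\Omega$ is the set of all elements. A set $\mathcal A\subseteq\Omega$ is *feasible* if its elements use distinct servers and its total cost $c(\mathcal A)$ is at most $C_0$.

For any $\mathcal A\subseteq\Omega$, the served workload $g(\mathcal A)$ is the maximum of $\sum_{i,j}w_iy_{ij}$ over $0\le y_{ij}\le q_{ij}$ subject to

$$\sum_j y_{ij}\le1,\quad b_i\sum_jy_{ij}\le B_i^{up},\quad \sum_ib_iy_{ij}\le B_j^{down},\quad \sum_iw_iy_{ij}\le\sum_{s:(j,s)\in\mathcal A}d_s.\tag{2}$$

We write $g(e)$ for $g(\{e\})$ and call it the *value* of $e$. We write $\mathcal A+e$ and $\mathcal A-e$ for insertion and removal. The curvature is

$$\kappa_g=1-\min_{e:\,g(e)>0}\frac{g(\Omega)-g(\Omega-e)}{g(e)},$$

with $\kappa_g=0$ if all values are zero.

### 3.2 Problem Statement

Given $0\le k\le S-1$, RSP asks for a feasible set $\mathcal A$ maximizing

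$$R(\mathcal A)=\min_{\mathcal H\subseteq\mathcal A,\ |\mathcal H|\le k}g(\mathcal A\setminus\mathcal H).$$

Let $\mathcal A^*$ be an optimal solution and let $\mathrm{OPT}=R(\mathcal A^*)$.

## 4 Problem Formulation

### 4.1 Transformation to Allocations

It is convenient to measure offloading in units of workload. The *supply* of AP $i$ is $a_i=w_i\min\{1,B_i^{up}/b_i\}$, read as $w_i$ if $b_i=0$. Its *rate* is $r_i=b_i/w_i$, read as $0$ if $w_i=0$. Put $B_j=B_j^{down}$.

**Definition 1.** *An allocation is an array $z_{ie}\ge0$, indexed by APs $i$ and elements $e=(j,s)$, such that $z_{ie}=0$ whenever $q_{ij}=0$, and*

$$\sum_e z_{ie}\le a_i,\qquad \sum_{e\text{ at }j}\sum_i r_iz_{ie}\le B_j,\qquad z(e):=\sum_iz_{ie}\le d_s .\tag{3}$$

*We call $z(e)$ the load of $e$ and write $z(\mathcal X)=\sum_{e\in\mathcal X}z(e)$.*

For every $\mathcal X\subseteq\Omega$,

$$g(\mathcal X)=\max\{z(\mathcal X): z\text{ is an allocation}\}.\tag{4}$$

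To pass from (2) to (3), split $w_iy_{ij}$ among the elements of $\mathcal X$ at AP $j$ in proportion to their capacities. For the converse, add up the entries belonging to those elements. In particular, $g$ is monotone and $z(\mathcal X)\le g(\mathcal X)$ for every allocation $z$.

**Lemma 1.** *We have $0\le\kappa_g\le1$, and for every $\mathcal X\subseteq\Omega$,*

$$(1-\kappa_g)\sum_{e\in\mathcal X}g(e)\le g(\mathcal X)\le\sum_{e\in\mathcal X}g(e).$$

*Proof.* The upper bound follows from (4) and $z(e)\le g(e)$. If $z$ is optimal for $\Omega$, then

$$g(e)\ge z(e)=g(\Omega)-z(\Omega-e)\ge g(\Omega)-g(\Omega-e)\ge0.$$

Hence $0\le \kappa_g\le1$ and $z(e)\ge(1-\kappa_g)g(e)$. Summing over $\mathcal X$ and using $z(\mathcal X)\le g(\mathcal X)$ gives the lower bound. □

### 4.2 Two Counterexamples

Both algorithms of [1] begin by adding, $k$ times, an element of largest value that preserves feasibility. They keep these elements in the output.

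**Proposition 1.** *For all integers $k\ge1$ and $\ell\ge0$, there is an instance with $p=3$ and $\mu=1$ on which every algorithm that begins in this way has ratio at most $\ell/(k+\ell)$.*

*Proof.* Take $k$ servers of capacity 2 and cost 2, and $2k+\ell$ servers of capacity 1 and cost 1. Let $C_0=2k+\ell$ and $N=S$. Give every AP $w_i=2S$ and $b_i=B_i^{up}=B_i^{down}=1$, and let $q_{ij}=1$ exactly when $i=j$. Then $g(\mathcal X)=\sum_{(j,s)\in\mathcal X}d_s$ for all $\mathcal X\subseteq\Omega$. Thus $\kappa_g=0$, $\mu=1$ and $p=3$.

The algorithm buys the $k$ big servers and can afford at most $\ell$ others. When the big servers fail, at most $\ell$ units are served. Buying all the small servers instead gives $R=k+\ell$. □

With $k=1$ and $\ell=0$, the ratio is $0$, whereas [1, Theorem 2] asserts $1/4$. The faulty step in its proof sketch is the claim that the best feasible completion of the bait is worth at least $\mathrm{OPT}$. Here it is worth $\ell$. Since the small servers can be put at distinct APs, the example also refutes Theorems 4–6 of [1].

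**Proposition 2.** *Contrary to [1, Lemma 2], $g$ need not be submodular, even on feasible sets.*

*Proof.* Take four APs with $w=(1,1,2,1)$, $b=(1,3,4,4)$ and all link bandwidths equal to 4. Then $a=w$ and $r=(1,3,2,4)$. Permit only local service and the transfers $1\to3$, $2\to3$ and $3\to4$. Take four servers of capacity 2 and cost 1, with $C_0=4$. Let $e_j=(j,j)$ and $\mathcal X=\{e_3,e_4\}$.

The three transfers give $g(\mathcal X)=4$, and local service gives $g(\mathcal X+e_1+e_2)=5$.

Under $\mathcal X+e_1$, the workloads of APs 2, 3 and 4 share a total downlink bandwidth of 8, which carries at most $2+1+\frac14$ units. Hence $g(\mathcal X+e_1)\le\frac{17}4$.

Under $\mathcal X+e_2$, suppose that $u$ units of the workload of AP 4 are served. Then $e_4$ can accept at most $2-2u$ other units. So at most $\min\{4-u,3+u\}\le\frac72$ units from APs 1, 3 and 4 are served, and $g(\mathcal X+e_2)\le\frac92$.

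Since $\frac{17}4+\frac92<4+5$, submodularity fails. □

## 5 Solution

### 5.1 Algorithm

An allocation $z$ leaves unused supplies $a_i'$ and unused downlink bandwidths $B_j'$. Replacing $a_i,B_j$ by $a_i',B_j'$ in (3) defines the *residual instance*. Let $h_z(e)$ be the value of $e$ in that instance. Then $h_0(e)=g(e)$, and $h_z(e)$ can only decrease as the entries of $z$ grow.

Call $e$ *$\theta$-large* if $g(e)\ge\theta$, and let $\Theta=\{g(e):e\in\Omega\}$.

**Algorithm 1: Threshold Algorithm for RSP**

```
1  for each θ in Θ do
2      A1 ← a cheapest set of k θ-large elements with distinct servers.
3      if no such set exists or c(A1) > C0 then skip this θ.
4      A2 ← ∅,  z ← 0.
5      while some e outside A1 ∪ A2 keeps (A1 ∪ A2) + e feasible do
6          Choose such an e with the largest h_z(e) and add it to A2.
7          Fill e with min{θ, h_z(e)} units, updating z.
8      V ← z(A2).
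9  Return A1 ∪ A2 from a run with the largest V (∅ if there is no run).
```

#### 5.1.1 Key Idea of Algorithm 1

The threshold links the two phases. Each bait element can serve $\theta$ units, and each element of $\mathcal A_2$ carries at most $\theta$ units, so the bait protects the allocation. For a suitable $\theta$, the optimum itself contains $k+1$ elements that are $\theta$-large. The bait then costs no more than any $k$ of them.

#### 5.1.2 Description of Steps in Algorithm 1

**Construction of $\mathcal A_1$ (lines 2–3):** For each server, take its cheapest $\theta$-large element, if it has one. Keep the $k$ cheapest of these. The bait receives no load in $z$.

**Construction of $\mathcal A_2$ (lines 4–7):** To *fill* $e=(j,s)$ with $\delta\le h_z(e)$ units, scan the APs $i$ with $q_{ij}=1$ in nondecreasing order of rate. Exhaust the unused supply of each before moving to the next, and stop at $\delta$ units. No way of collecting $\delta$ units uses less bandwidth, so $z$ remains an allocation. The same scan computes $h_z(e)$, if it is continued until the capacity, the bandwidth or the permitted supply runs out.

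**Selection (lines 8–9):** A *run* is an execution of lines 2–8 that is not skipped. Runs are compared by their allocated workload $V$, so $R$ is never evaluated.

### 5.2 Performance Analysis

In each lemma below, $z$ is the final allocation of a run, $V=z(\mathcal A_2)$, and $h=h_z$.

**Lemma 2.** *Every run satisfies $R(\mathcal A_1\cup\mathcal A_2)\ge\mu V$.*

*Proof.* Let a set $\mathcal H$ of at most $k$ elements fail. Let $\mathcal X$ be the set of survivors and let $n=|\mathcal H\cap\mathcal A_2|$. If $n=0$, then $g(\mathcal X)\ge V\ge\mu V$.

Suppose that $n\ge1$. At least $n$ bait elements survive, so $g(\mathcal X)\ge\theta$. Every load is at most $\theta$, and $|\mathcal A_2|\le S-k$. Therefore

$$V\le(S-k)\theta\le(S-k)\,g(\mathcal X),$$

$$V\le z(\mathcal A_2\setminus\mathcal H)+n\theta\le(1+k)\,g(\mathcal X),$$

$$V\le z(\mathcal A_2\setminus\mathcal H)+n\theta\le\sum_{e\in\mathcal X}g(e).$$

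By Lemma 1, the last line gives $(1-\kappa_g)V\le g(\mathcal X)$. These are the three terms of $\mu$. □

The next lemma takes the place of submodularity.

**Lemma 3.** *For every run and every $\mathcal X\subseteq\Omega$, we have $g(\mathcal X)\le2V+\sum_{e\in\mathcal X}h(e)$.*

*Proof.* Let $x$ be an allocation supported on $\mathcal X$ with $x(\mathcal X)=g(\mathcal X)$. We trim $x$ twice so that it fits the residual instance.

First, for each $i$, decrease the entries $x_{ie}$ until their sum is at most $a_i'$. This removes at most $\sum_i(a_i-a_i')=V$ units. Afterwards, $x$ draws only on APs that the run never exhausted.

Second, fix an AP $j$, and let $V_j$ be the workload that $z$ sends to it. Filling proceeds in order of rate and passes over no permitted AP that still has supply. So every unit that $x$ now sends to $j$ has a rate at least that of every unit that $z$ sends to $j$. Remove $V_j$ units from what $x$ sends to $j$, or all of it if there is less. Either nothing remains at $j$, or we have freed at least the bandwidth $B_j-B_j'$ used by $z$. In both cases, $x$ now respects the bound $B_j'$. Over all $j$, this removes at most $\sum_jV_j=V$ units.

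What remains is an allocation of the residual instance with total at least $g(\mathcal X)-2V$. Its load on each $e$ is at most $h(e)$. □

**Lemma 4.** *Suppose that $|\mathcal A^*|\ge k+1$, and let $\theta$ be the $(k+1)$-th largest value in $\mathcal A^*$, counted with multiplicity. Then $\theta$ is not skipped, and its run satisfies $\mathrm{OPT}\le(1+p)V$.*

*Proof.* The feasible set $\mathcal A^*$ contains $k+1$ elements that are $\theta$-large, so $\theta$ is not skipped. Put $\rho=p-1=\lceil c_{\max}/c_{\min}\rceil\ge1$, where $c_{\max}$ and $c_{\min}$ are the largest and smallest costs. List $\mathcal A^*$ as $e_1,\dots,e_m$ with $h(e_1)\ge\dots\ge h(e_m)$. At most $k$ of its elements have value above $\theta$, and $h(e)\le g(e)$. Hence

$$h(e_n)\le\theta\qquad\text{for all }n>k.\tag{5}$$

Let $\delta_1,\delta_2,\dots$ be the loads assigned in the successive greedy steps. We claim that, for every integer $t\ge0$ with $k+\rho t+1\le m$, step $t+1$ takes place and

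$$\delta_{t+1}\ge h(e_{k+\rho t+1}).\tag{6}$$

By induction, the first $t$ steps take place. Let $\mathcal P$ consist of the bait and the $t$ elements chosen in those steps. It uses $k+t$ servers, so some $e\in\{e_1,\dots,e_{k+\rho t+1}\}$ has a server that $\mathcal P$ does not use.

The set $\mathcal A^*-e$ still contains $k$ elements that are $\theta$-large. By line 2, they cost at least $c(\mathcal A_1)$ in total. It also contains $m-1-k\ge\rho t$ further elements. Thus

$$c(\mathcal A^*-e)\ge c(\mathcal A_1)+\rho t\,c_{\min}\ge c(\mathcal A_1)+t\,c_{\max}\ge c(\mathcal P).$$

It follows that $c(\mathcal P+e)\le c(\mathcal A^*)\le C_0$, so $e$ is available at step $t+1$. Its residual value at that time is at least $h(e)\ge h(e_{k+\rho t+1})$. Lines 6–7 and (5) now give (6).

Split $e_{k+1},\dots,e_m$ into consecutive blocks of $\rho$ elements, the last possibly shorter. Applying (6) to the first element of each block gives $\sum_{n>k}h(e_n)\le\rho V$. Since $e_1,\dots,e_k$ may fail, Lemma 3 yields

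$$\mathrm{OPT}\le g(\{e_{k+1},\dots,e_m\})\le2V+\rho V=(1+p)V.\qquad\square$$

**Theorem 1.** *On every RSP instance, and for every $0\le k\le S-1$, Algorithm 1 returns a feasible set $\mathcal A$ with*

$$R(\mathcal A)\ge\frac1{1+p}\max\Big\{1-\kappa_g,\ \frac1{S-k},\ \frac1{1+k}\Big\}\,\mathrm{OPT}.$$

*Proof.* Lines 3 and 5 ensure feasibility. If $\mathrm{OPT}=0$, there is nothing more to prove. Otherwise $|\mathcal A^*|\ge k+1$, and Lemma 4 shows that the selected run has $V\ge\mathrm{OPT}/(1+p)$. Apply Lemma 2 to that run. □

**Remark 1:** A repair has to use more than the fact that the feasible sets form a $p$-independence system. Three-dimensional matchings on three parts of size $n$ form a 3-independence system. With the objective $|\mathcal A|$ and $k=n-1$, the robust optimum is positive exactly when a perfect matching exists, which is NP-complete to decide [12]. So, unless P = NP, no polynomial time algorithm has a positive ratio for all such systems when $k$ is part of the input.

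**Theorem 2.** *Algorithm 1 uses $O(NS(N+S)^2)$ arithmetic operations and comparisons, and runs in polynomial time.*

*Proof.* Sort the rates once. One $O(N)$ scan finds the largest workload $F_j(z)$ that AP $j$ can receive in the residual instance if capacity is ignored. We have $h_z((j,s))=\min\{d_s,F_j(z)\}$. Taking $z=0$ shows that $|\Theta|\le N+S$.

For each threshold, line 2 takes $O(NS+S\log S)$ operations. There are at most $S$ greedy steps, each taking $O(N^2+NS)$ operations. This gives the stated count. Each step multiplies a common denominator of the stored numbers by at most a fixed power of the product of the nonzero numerators and denominators in the data of (3). Hence all numbers have polynomial length. □

## 6 Enhanced Ratio for Submodular Objectives

Let $\alpha=(1-\mathrm e^{-2})/2$. The ratio $\alpha\mu$ is asserted in [1, Theorem 4] for the second algorithm of that paper, which Proposition 1 also refutes. We recover the ratio when $g$ is submodular, using the same external result as [1].

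**Fact 1** (Sarpatwar *et al.* [13, Theorems 1 and 7]). *There is a polynomial time $\alpha$-approximation for maximizing a nonnegative monotone submodular function, given by a value oracle, subject to one matroid constraint and one knapsack constraint.*

Using distinct servers is a partition matroid constraint. The function $g$, and hence $\kappa_g$, can be computed by linear programming.

**Theorem 3.** *There is a polynomial time algorithm that, on every RSP instance with submodular $g$, returns a feasible set $\mathcal A$ with $R(\mathcal A)\ge\alpha\mu\,\mathrm{OPT}$.*

*Proof.* If no feasible set has $k+1$ elements, return $\emptyset$. Otherwise, construct the candidates below. Each has a computable lower bound on $R$, and we return the candidate with the largest bound.

For the analysis, assume $\mathrm{OPT}>0$. Obtain $\mathcal U$ from $\mathcal A^*$ by removing $k$ elements of largest value. Let $\theta$ be the largest value in $\mathcal U$, and let $W=\sum_{e\in\mathcal U}g(e)$. Then

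$$\mathrm{OPT}\le g(\mathcal U)\le W,\qquad 0<\theta\le W\le(S-k)\theta.$$

(i) Find the largest $\tau\in\Theta$ for which some feasible set consists of $k+1$ elements that are $\tau$-large. This is done by lines 2–3 of Algorithm 1 with $k+1$ in place of $k$. Such a set has $R\ge\tau$, and $\tau\ge\theta\ge\mathrm{OPT}/(S-k)$.

(ii) Apply Fact 1 to the elements of value at most $\tau$, which include $\mathcal U$. The result $\mathcal B$ satisfies $g(\mathcal B)\ge\alpha\,\mathrm{OPT}$. An optimal allocation for $\mathcal B$ has loads at most $\tau$, so $R(\mathcal B)\ge g(\mathcal B)-k\tau$. The larger of this bound and $\tau$ is at least $g(\mathcal B)/(1+k)\ge\alpha\,\mathrm{OPT}/(1+k)$.

(iii) For each positive $\eta\in\Theta$, round $\min\{g(e),\eta\}$ down to a multiple $u(e)$ of $\eta/(2S)$. Find a feasible set $\mathcal K$ maximizing $u(\mathcal K)=\sum_{e\in\mathcal K}u(e)$. The standard knapsack dynamic program does this by processing the servers in turn and storing the least cost for each of the $2S^2+1$ possible totals. By Lemma 1,

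$$R(\mathcal K)\ge(1-\kappa_g)\big(u(\mathcal K)-k\eta\big).$$

For $\eta=\theta$, rounding loses at most $\theta/2$ on $\mathcal A^*$, so

$$u(\mathcal K)\ge u(\mathcal A^*)\ge k\theta+W-\theta/2\ge k\theta+W/2.$$

The bound for this candidate is therefore at least $(1-\kappa_g)\mathrm{OPT}/2$.

Since $\alpha<1/2$, the three constructions cover the three terms of $\alpha\mu$. □

## 7 Conclusion

The main theorem of [1] fails for the algorithm given there, but its approximation ratio is attainable on every RSP instance. A cheapest bait and a capped greedy allocation suffice, and their analysis requires only trimming an allocation and counting costs. The second ratio of [1] is attainable when the objective is submodular. Submodularity enters that proof only in step (ii), and we leave open whether it can be removed.
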